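# Minimax Tracking Exponents of Drifting Strategy Profiles under Identifiable Partial Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

A drifting behavioural strategy, seen through a known identifiable channel at a recognized information set, can be tracked at rate $T^{-1/3}$. We consider several drifting players who are seen only through a noisy signal of the outcome, and ask how far the cost of estimating a fixed profile determines the cost of tracking a moving one. Suppose accuracy $\varepsilon$ takes $\varepsilon^{-\alpha}$ plays without drift and a horizon of $\varepsilon^{-\beta}$ under Lipschitz drift. The usual bias–variance balance predicts $\beta=\alpha+1$. We show that the rational pairs $(\alpha,\beta)$ that occur in identifiable games are exactly $(2,3)$ and those with

$$\alpha\ge4,\qquad \beta>\alpha,\qquad \min\{\alpha+1,7\}\le\beta\le 5\alpha/4 .$$

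Three players suffice for all of them. The prediction therefore holds in every game only when $\alpha\in\{2,4\}$, and it can fail in either direction. Small, rapid fluctuations can conceal a large, persistent difference between profiles. In other games, continuity of the path makes drift almost free. Rates are determined up to factors $T^{o(1)}$.

## 1 The Classical Balance

We begin with the calculation to be tested. Suppose $n$ independent plays of a fixed profile allow estimation with error $n^{-1/\alpha}$. If the profile moves by at most $L/T$ per round, a window of $w$ rounds suggests the error

$$\frac{Lw}{T}+w^{-1/\alpha},$$

whose minimum has order $T^{-1/(\alpha+1)}$.

Mannen [9] makes this rigorous, up to a logarithm, for one information set whose visits are recognized and whose actions pass through a known channel of full column rank. There $\alpha=2$, and partial observation leaves the exponent $1/3$ unchanged. That argument uses a signal law that is linear in the strategy. When a signal depends on the hidden choices of several players, its law is a polynomial in their strategies, and an injective polynomial map can be singular. We determine what can then replace the classical balance.

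## 2 An Observation Model for a Whole Game

Let $\Gamma$ be a finite extensive-form game with perfect recall, and let $\Sigma$ be a convex polytope of behavioural profiles, of positive dimension. It may contain all profiles, or only those in which some strategies are known or some actions have a minimum probability. Payoffs play no role.

The game is played in rounds $s=1,\dots,T$. The indicator $V_s$ says whether round $s$ is recorded. If it is, the modeler sees a signal $O_s$ from a finite alphabet, drawn through a known channel from the terminal history. The signal need not reveal which information sets were visited. Its law $Q(\sigma)$ is a polynomial function of the profile $\sigma$.

Norms are Euclidean and $T$ is large. Constants, including those in $\lesssim$ and $\asymp$, may depend on the game and on the parameters $\delta,L$ below. For an interval $J\subseteq[0,1]$ we write $\langle f\rangle_J=|J|^{-1}\int_J f(t)\,dt$.

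## 3 Assumptions

Let $\mathcal F_s$ be the history through round $s$.

**Assumption 1 (Conditional recording).** *$\Pr(V_s=1\mid\mathcal F_{s-1})\ge\delta>0$.*

**Assumption 2 (Conditional signal law).** *Given $\mathcal F_{s-1}$ and $V_s=1$, the signal $O_s$ has law $Q(\sigma(s/T))$.*

**Assumption 3 (Lipschitz drift).** *The path $\sigma:[0,1]\to\Sigma$ is deterministic and $L$-Lipschitz, where $L>0$.*

**Assumption 4 (Identifiable noisy channel).** *On $\Sigma$, the map $Q$ is injective and all its coordinates are positive.*

Positivity holds whenever the channel has positive entries. By compactness it gives

$$\mathrm{KL}\big(Q(\sigma)\,\|\,Q(\sigma')\big)\lesssim\|Q(\sigma)-Q(\sigma')\|^2. \tag{1}$$

The game has *static exponent* $\alpha$ if the minimax expected error for a fixed profile, given $n$ independent signals, is $\asymp n^{-1/\alpha}$. Its tracking risk is

$$R_T=\inf_{\hat\sigma}\ \sup\ \mathbb E\|\hat\sigma-\sigma(1)\|,$$

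where the supremum is over paths and recording mechanisms satisfying Assumptions 1–3. The game has *tracking exponent* $\beta$ if $R_T=T^{-1/\beta+o(1)}$.

## 4 Main Theorem

Put $N=T/\log^2T$.

**Theorem 1.**

*(a) Under Assumptions 1–4, the static exponent $\alpha$ exists and is rational, and either $\alpha=2$ or $\alpha\ge4$. If $\alpha=2$, then $T^{-1/3}\lesssim R_T\lesssim N^{-1/3}$. If $\alpha\ge4$, then for some $\kappa>0$ depending on the game,*

$$T^{-1/(\alpha+\kappa)}+T^{-1/\min\{\alpha+1,\,7\}}\ \lesssim\ R_T\ \lesssim\ N^{-4/(5\alpha)} .$$

*(b) Let $\alpha,\beta$ be rational numbers with*

$$\alpha\ge4,\qquad\beta>\alpha,\qquad\min\{\alpha+1,7\}\le\beta\le5\alpha/4. \tag{2}$$

*Some three-player game satisfying Assumption 4 has static exponent $\alpha$ and tracking exponent $\beta$. In it, each player makes one binary choice after learning a private type, and $\Sigma$ is the set of all profiles.*

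The remaining pair $(2,3)$ is attained by one binary decision seen through an informative noisy channel.

### 4.1 Proof

Here we construct the games and prove the static claims and the upper bounds. The tracking lower bounds are Propositions 1 and 2 in Section 5.

We use two standard facts of real algebraic geometry [1, 14]. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of $d>0$ agrees, for small $d$, with a convergent power series in $d^{1/p}$ for some integer $p\ge1$.

**Lemma 1 (static geometry).** *Let $F$ be an injective polynomial map on a convex polytope of positive dimension. There is a rational $r$, with $r=1$ or $r\ge2$, such that*

$$\|F(\theta)-F(\theta')\|\gtrsim\|\theta-\theta'\|^r \tag{3}$$

*throughout the polytope. There are also an integer $p\ge1$ and Lipschitz arcs $\gamma_\pm$ in the polytope, defined for small $u\ge0$, with*

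$$\|\gamma_+(u)-\gamma_-(u)\|=u^p,\qquad\|F(\gamma_+(u))-F(\gamma_-(u))\|\lesssim u^{pr}. \tag{4}$$

Inequality (3) is a Łojasiewicz inequality. We call $r$ the *order* of $F$.

*Proof.* Let $\psi(d)$ be the minimum of $\|F(\theta)-F(\theta')\|$ over pairs at distance $d$. It is positive, semialgebraic and $O(d)$. Hence $\psi(d)\asymp d^r$ near zero for a rational $r\ge1$, and compactness gives (3). Select minimizing pairs semialgebraically and expand them in $u=d^{1/p}$ to obtain (4).

If $DF$ is injective on the direction space of the polytope at every point, compactness and Taylor's formula give $r=1$. Otherwise $DF(\theta_0)v=0$ for some point $\theta_0$ and nonzero direction $v$. Take $\theta_1$ in the relative interior, and scale $v$ so that $\theta_1+v$ lies in the polytope. The points $\theta_0+u(\theta_1-\theta_0)$ and $\theta_0+u(\theta_1+v-\theta_0)$ are at distance $u\|v\|$, and their images differ by $O(u^2)$. So $r\ge2$. □

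**Static rate.** If $Q$ has order $r$, then $\alpha=2r$. For the upper bound, choose the profile whose signal law is nearest to the empirical frequencies. By (3) and Jensen's inequality, its expected error is $O(n^{-1/(2r)})$. For the lower bound, apply Le Cam's two-point method [13], using (1), to the pair (4) with $u^p=n^{-1/(2r)}$.

**Lemma 2 (interval statistics).** *Fix finitely many functions $f$ on $\Sigma$, each a polynomial in $Q$. There are statistics $\hat f_J$ and a constant $C_0$ such that, with probability at least $1-1/T$,*

$$|\hat f_J-\langle f(\sigma)\rangle_J|\le C_0(N|J|)^{-1/2}\quad\text{for all these $f$ and all intervals $J$.} \tag{5}$$

*Proof.* Write $f=P\circ Q$ with $\deg P\le k$ and $k\ge1$. Products of indicators give a bounded function $\varphi$ of $k$ signals whose mean under $q^{\otimes k}$ is $P(q)$ for every law $q$.

Divide the rounds into blocks of length $\ell=k\lceil\delta^{-1}\log T\rceil$, and let $t_i\in[0,1]$ be the time at which block $i$ ends. Let $Y_i$ be $\varphi$ applied to the first $k$ recorded signals of the block, or zero if there are fewer than $k$. Splitting the block into $k$ equal parts shows that the latter event has probability at most $k/T$, conditionally on the history before the block.

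Put $q=Q(\sigma(t_i))$, and pad the recorded signals with independent draws from $q$ if necessary. By Assumption 2, each successive signal has conditional law within $O(\ell/T)$ of $q$ in total variation. So the first $k$ have joint conditional law within $O(\ell/T)$ of $q^{\otimes k}$, and

$$\mathbb E[Y_i\mid\mathcal F_{(i-1)\ell}]=f(\sigma(t_i))+O(\ell/T).$$

Apply the Azuma–Hoeffding inequality to the conditionally centred $Y_i$, with a union bound over $f$ and over the at most $T^2$ runs of consecutive blocks. With probability at least $1-1/T$, their average over every run of $n$ blocks is $O(\sqrt{\log T/n})$.

If $N|J|\ge1$, then $J$ contains $n\asymp T|J|/\ell$ whole blocks, which cover all but $O(\ell/T)$ of its length. Let $\hat f_J$ be the average of their $Y_i$. Its error is at most a constant times

$$\sqrt{\frac{\ell\log T}{T|J|}}+\frac{\ell}{T|J|}\lesssim(N|J|)^{-1/2}.$$

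If $N|J|<1$, take $\hat f_J=0$. □

**The estimator.** Choose any $L$-Lipschitz path in $\Sigma$ satisfying (5), and report its endpoint. If there is none, report an arbitrary profile.

Call two $O(1)$-Lipschitz paths $\theta,\theta'$ *$F$-confusable* if

$$\|\langle F(\theta)-F(\theta')\rangle_J\|\lesssim(N|J|)^{-1/2}\quad\text{for all }J .$$

With probability at least $1-1/T$, the true and chosen paths are $f$-confusable for each $f$ used. Upper bounds on $R_T$ thus reduce, up to $O(1/T)$, to deterministic bounds on confusable paths.

**Lemma 3 (curvature bound).** *If $F$ has order $r$ and $\theta,\theta'$ are $F$-confusable, then*

$$\sup_t\|\theta(t)-\theta'(t)\|\lesssim\begin{cases}N^{-1/3},&r=1,\\ N^{-2/(5r)},&r\ge2.\end{cases}$$

*Proof.* Take an interval $J\ni t$ of length $\tau$. The mean $\bar\theta=\langle\theta\rangle_J$ lies in the polytope. The linear Taylor term at $\bar\theta$ averages to zero, so $\langle F(\theta)\rangle_J=F(\bar\theta)+O(\tau^2)$. The same holds for $\theta'$. By (3),

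$$\|\theta(t)-\theta'(t)\|\lesssim\tau+\big(\tau^2+(N\tau)^{-1/2}\big)^{1/r}.$$

Take $\tau=N^{-1/3}$ if $r=1$, and $\tau=N^{-1/5}$ otherwise. □

With $F=Q$, this proves the upper bounds in Theorem 1(a). For part (b), we first show that any injective polynomial map on a cube can be built into a game.

**Lemma 4 (three-player realization).** *Let $F$ be an injective polynomial map of order $r$ on $[0,1]^n$. There is a game of the form in Theorem 1(b), satisfying Assumption 4, whose map $Q$ has order $r$. It comes with a coordinate projection $\pi:\Sigma\to[0,1]^n$ and a polynomial map $\iota:[0,1]^n\to\Sigma$ such that $\pi\circ\iota=\mathrm{id}$ and:*

1. *$Q\circ\iota=\Lambda\circ F$ for an affine map $\Lambda$ whose coordinates sum to one;*
2. *the coordinates of $F(\pi\sigma)$ and of $e(\sigma):=\sigma-\iota(\pi\sigma)$ are polynomials in $Q(\sigma)$.*

*Proof.* Let $\mathcal M$ be the set of nonconstant monomials in $\theta_1,\dots,\theta_n$ of degree at most $\deg F$. Chance gives each player an independent uniform private type in $\mathcal M$. The players then choose bits simultaneously, and player $j$ of type $A$ chooses 1 with probability $w^j_A$. We identify $\Sigma$ with the cube of these probabilities. Define $\iota(\theta)$ by $w^j_A=A(\theta)$, and let $\pi$ read off the degree-one coordinates of player 1.

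Call a polynomial in $w$ *tri-affine* if it is affine in each player's variables separately. Such a polynomial is the expectation of a function of the terminal history. For example, $w^1_Aw^2_B$ is $|\mathcal M|^2$ times the probability that players 1 and 2 have types $A$ and $B$ and both choose 1.

Let $G_1,\dots,G_\nu$ consist of:

- a basis of the tri-affine polynomials that vanish on the image of $\iota$;
- the affine forms $\tilde F_i$ obtained from the coordinates $F_i$ by replacing each nonconstant monomial $A$ with $w^1_A$.

Write $G_i=\mathbb E\varphi_i$, and choose $c>0$ with $|c\varphi_i|\le1/2$ for all $i$. The channel emits $(i,\pm)$ with probability $(1\pm c\varphi_i)/(2\nu)$. Then $Q$ has the positive coordinates $(1\pm cG_i)/(2\nu)$, and property 1 holds.

Let $\mathcal A$ be the algebra of polynomials in $G_1,\dots,G_\nu$, equivalently in $Q$. For a monomial $R$ in $w$, let $\bar R=R\circ\iota$. We claim that

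$$R-R'\in\mathcal A\quad\text{whenever }\bar R=\bar R'\in\mathcal M .$$

We induct on $\deg\bar R$. Both monomials can be reduced to $w^1_{\bar R}$ by two kinds of move: replacing $w^j_A$ by $w^k_A$, and replacing $w^j_Aw^k_B$, with $j\ne k$, by $w^j_{AB}$.

One move changes a monomial by $gS$. Here $g$ is tri-affine, vanishes on the image of $\iota$, and omits some player $l$, while $S$ is a monomial with $\deg\bar S<\deg\bar R$. In particular $g\in\mathcal A$, which settles the case $S=1$. Otherwise write

$$gS=g\,w^l_{\bar S}+g\,(S-w^l_{\bar S}).$$

The first term is tri-affine and vanishes on the image of $\iota$, so it lies in $\mathcal A$. The second is a product of elements of $\mathcal A$, by induction. This proves the claim.

In particular, $w^j_A-A(\pi\sigma)\in\mathcal A$. These are the coordinates of $e$, and $\tilde F_i-F_i\circ\pi$ is a linear combination of them. This proves property 2.

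Polynomials are Lipschitz on the simplex, so property 2 and (3) give

$$\|\sigma-\sigma'\|\lesssim\|\pi\sigma-\pi\sigma'\|+\|e(\sigma)-e(\sigma')\|\lesssim\|Q(\sigma)-Q(\sigma')\|^{1/r}.$$

Thus $Q$ is injective and has order at most $r$. The images under $\iota$ of the arcs (4) show that its order is at least $r$. □

We now give one map for each side of the region (2). Fix integers $b\ge a\ge1$, and put $r=1+b/a$. For $(z,x_0)\in[0,1]^2$, define

$$x=x_0-z^a,\qquad E_{a,b}=\big(z,\ x^2,\ x(x^2-z^{2a}),\ z^bx\big).$$

The hard quantity to learn is the sign of $x$. The third coordinate reveals it unless $|x|$ is close to $0$ or to $z^a$. Two confusable paths that end with opposite signs must therefore have stayed near $x=\pm z^a$ for a long time, during which the fourth coordinate accumulates evidence.

**Lemma 5 (a map on which drift is cheap).** *The map $E_{a,b}$ is injective and has order $r$. The endpoints of two $E_{a,b}$-confusable paths are within $O(N^{-1/\beta_E})$ of each other, where*

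$$\beta_E=\min\big\{2r+1,\ \max\{7,\,2r+1/a\}\big\}.$$

*Proof.* **Order.** The map is Lipschitz and has $z$ as a coordinate, so it suffices to prove (3) when $z=z'$. Put $d=|x-x'|$. If $xx'\ge0$, then $|x^2-x'^2|\ge d^2$. Otherwise say $x<0<x'$, so that $|x|\le z^a$. If $x'\ge2|x|$, then $|x^2-x'^2|\ge d^2/3$. If not, then $d\le3z^a$ and $z^bd\gtrsim d^r$. Since $r\ge2$, this proves (3). The points $x=\pm z^a$ have images at distance $2z^{a+b}$, so the order is exactly $r$.

**Reduction to a sign.** Let $(z,x)$ and $(z',x')$ now come from confusable paths. Apply Lemma 3 to the identity map along $z,z'$, and to the squaring map on $[0,1]$ along $|x|,|x'|$. At all times,

$$|z-z'|+\big||x|-|x'|\big|\lesssim N^{-1/5}. \tag{6}$$

Since $\beta_E\ge5$, it remains by symmetry to bound $X=|x(1)|$ when $x(1)<0<x'(1)$.

Suppose that, throughout an interval of length $\tau$, some coordinate of $E_{a,b}$ or its negative is at most $-v<0$ on one path and at least $0$ on the other. Confusability then gives

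$$v^2\tau N\lesssim1. \tag{7}$$

Below, $c$ is a small constant, and $C_1$ is a large constant chosen after $c$.

**First bound.** Suppose $X\ge C_1N^{-1/5}$. By (6) and the Lipschitz bound, $x\le-X/2$ and $x'>0$ on $[1-cX,1]$. Since $x\ge-z^a$, we have $z^bx\le-(X/2)^r$ there, while $z'^bx'\ge0$. So (7) gives $X^{2r+1}N\lesssim1$. As $2r+1\ge5$, we obtain $X\lesssim N^{-1/(2r+1)}$ in all cases.

**Second bound.** Put $h=C_1N^{-1/7}$. We claim that, at every time $t\ge1/2$,

$$x\le-h\ \text{ and }\ x'>0\quad\Longrightarrow\quad\big||x|-z^a\big|\le h/2. \tag{8}$$

Suppose this fails at $t$. By (6), throughout $[t-ch,t]$ we have $x\le-h/4$ and $x'\ge h/4$. On the same interval, $|x|-z^a$ and $|x'|-z'^a$ have one common sign and modulus at least $h/4$. The third coordinate equals $x(|x|-z^a)(|x|+z^a)$, so it has opposite signs on the two paths and modulus at least $(h/4)^3$. Then (7) gives $h^7N\lesssim1$, which is false for large $C_1$. This proves (8).

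Now suppose $X\ge8h$. Since $z(1)\ge X^{1/a}$, we have $z^a\ge X/2\ge4h$ on

$$J=[1-cX^{1/a},1]\subseteq[1/2,1].$$

If $x$ took the value $-h$ in $J$, consider the latest time at which it did. By (6), $x'$ does not vanish from then on, so it is positive at that time. Then (8) gives $z^a\le3h/2$, a contradiction.

Hence $x<-h$ and $x'>0$ on all of $J$, and (8) gives $|x|\ge X/4$ there. Applying (7) to the fourth coordinate yields $X^{2r+1/a}N\lesssim1$. In all cases, therefore, $X\lesssim N^{-1/7}+N^{-1/(2r+1/a)}$. □

For the second map, take $z,x_0,y_0\in[0,1]$ and complex numbers $\omega_1,\omega_2\in[0,1]+i[0,1]$. Define a real polynomial map on $[0,1]^7$ by

$$\zeta=(x_0-z^a)+i(y_0+z^b),\qquad H_{a,b}=\big(z,\ \omega_1^2,\ \omega_2^2,\ \zeta^2+i|\omega_1|^2+i|\omega_2|^2\big).$$

**Lemma 6 (order of the second map).** *The map $H_{a,b}$ is injective and has order $r$.*

*Proof.* Again we may take $z=z'$. Let $\epsilon$ be the distance between the two images. Points of the first quadrant satisfy $|\omega-\omega'|\le|\omega+\omega'|$. Hence

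$$|\omega_j-\omega_j'|^2\le|\omega_j^2-\omega_j'^2|\le\epsilon,\qquad\big||\omega_j|^2-|\omega_j'|^2\big|\le\epsilon,$$

and so $|\zeta^2-\zeta'^2|\le3\epsilon$.

Write $\zeta=x+iy$, $d=|\zeta-\zeta'|$ and $S=|\zeta+\zeta'|$. Then $S\ge y+y'\ge2z^b$ and $|y-y'|\le S$. Since $x,x'\ge-z^a$, also $|x-x'|\le S+2z^a$. As $S$ is bounded and $a\le b$, we get $d\lesssim S^{a/b}$. Therefore $d^r\lesssim dS\le3\epsilon$, which proves (3). The points with $\omega_1=\omega_2=0$ and $\zeta=\pm z^a+iz^b$ show that the order is exactly $r$. □

**Combining.** Let $(\alpha,\beta)$ satisfy (2). Put $r=\alpha/2$ and $r'=2\beta/5$, so that $2\le r'\le r$. Write $r=1+b/a$ and $r'=1+b'/a'$, scaling $a$ and $b$ so that $1/a\le\beta-\alpha$.

Then $\beta_E\le\beta$. This is immediate if $\beta\ge\alpha+1$. Otherwise (2) gives $\beta\ge7$, and $\beta\ge\alpha+1/a$ by our choice of $a$.

Apply Lemma 4 to the product map $F=(E_{a,b},H_{a',b'})$ on $[0,1]^2\times[0,1]^7$. Its order is $\max\{r,r'\}=r$, so the game has static exponent $\alpha$. Run the estimator with the coordinates of $F\circ\pi$ and $e$. On the event (5), its error is:

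- $O(N^{-1/\beta_E})$ in the variables of $E_{a,b}$, by Lemma 5;
- $O(N^{-2/(5r')})=O(N^{-1/\beta})$ in the variables of $H_{a',b'}$, by Lemma 3;
- $O(N^{-1/3})$ in $e$, by Lemma 3 for the identity map on a box.

Since $\sigma=\iota(\pi\sigma)+e(\sigma)$, we conclude that $R_T\lesssim N^{-1/\beta}$.

If $\beta>5$, then $r'>2$, and Proposition 2 gives $R_T\ge T^{-1/\beta-o(1)}$. If $\beta=5$, then $\alpha=4$, and Proposition 1 gives $R_T\gtrsim T^{-1/5}$. Proposition 1 also supplies the lower bounds in part (a). ■

## 5 Minimax Lower Bounds

Throughout this section every round is recorded, which Assumption 1 permits. We use Le Cam's method in the following form [13]. Suppose two priors on admissible paths have endpoint supports at distance at least $\Delta$, and induce laws $P_\pm$ on the data. Then $R_T\gtrsim\Delta\,(1-\mathrm{TV}(P_+,P_-))$. In particular, $R_T\gtrsim\Delta$ if $\mathrm{KL}(P_+\|P_-)=O(1)$.

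**Proposition 1 (Lower bound, every game).** *Under Assumptions 1–4, there is $\kappa>0$ such that*

$$R_T\gtrsim T^{-1/(\alpha+\kappa)}+T^{-1/\min\{\alpha+1,7\}}.$$

*If $\deg Q\le2$, then $R_T\gtrsim T^{-1/(\alpha+1)}$.*

*Proof.* Take the arcs (4) for $Q$, and the paths $t\mapsto\gamma_\pm(\lambda(t-1+\tau)_+)$. They are $L$-Lipschitz for a small constant $\lambda$. They agree until time $1-\tau$ and end at distance $\asymp\tau^p$. By (1), the divergence between their signal laws is $O((\tau T+1)\tau^{p\alpha})$. Taking $\tau=T^{-1/(p\alpha+1)}$ gives the first term, with $\kappa=1/p$.

For the second term, take a pair from (4) at distance $d$, and write it as $\bar\sigma\pm v$. Even Taylor terms cancel, so uniformly for $u\in[0,1]$,

$$Q(\bar\sigma+uv)-Q(\bar\sigma-uv)=2u\,DQ(\bar\sigma)v+O(d^3).$$

The case $u=1$ gives $\|DQ(\bar\sigma)v\|\lesssim d^{\alpha/2}+d^3$. The left side therefore obeys this bound for every $u$.

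Let two paths rest at $\bar\sigma$ and then move linearly to $\bar\sigma\pm v$ during the final $d/L$ units of time. Their divergence is $O((dT+1)(d^\alpha+d^6))$, which is bounded for $d=T^{-1/\min\{\alpha+1,7\}}$. If $\deg Q\le2$, the cubic remainder vanishes, and we may take $d=T^{-1/(\alpha+1)}$. □

To reach the other boundary of (2), we use random paths. They are built from two planar sets that no polynomial separates.

**Lemma 7 (matched moments).** *Let $S_\pm=\{(U,Z)\in\mathbb R^2:\pm(Z-|U|)>0\}$. For every $K\ge1$, there are finitely supported probability measures $\mu_\pm$ on $S_\pm\cap[-1,1]^2$ whose moments agree up to total degree $K$.*

*Proof.* Map each point to the vector of its nonconstant monomials of degree at most $K$. If the convex hulls of the images of $S_+$ and $S_-$ meet, we obtain two finitely supported measures with equal moments. Both sets are cones, so a common rescaling places the supports in $[-1,1]^2$.

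Otherwise a separating hyperplane gives a nonzero polynomial $P$ with $P\ge0$ on $S_+$ and $P\le0$ on $S_-$. Write $P=(Z-U)^kP_1$ with $P_1(U,U)\not\equiv0$, and choose $u_1>0>u_2$ with $P_1(u_i,u_i)\ne0$. Near $(u_1,u_1)$ the line $Z=U$ divides $S_+$ from $S_-$, so $k$ is odd. The point $(u_2,u_2)$ is interior to $S_-$, so $k$ is even. This is a contradiction. □

**Proposition 2 (Lower bound, concealment by fluctuation).** *Let $r=1+b/a>2$. Consider the game given by Lemma 4 for $H_{a,b}$, or for its product with another injective polynomial map on a cube. For every $\eta\in(0,1/5)$, there is $c_\eta>0$ such that*

$$R_T\ge c_\eta\,T^{-(2/r)(1/5+\eta)}.$$

*Proof.* Hold the variables of the other map, if any, fixed. Choose $K$ with $5\eta(K+1)>2$, and take $\mu_\pm$ from Lemma 7. Their supports are finite, so $\pm(Z-|U|)\ge g$ on them for some $g>0$. Constants below may depend on $\eta$.

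**The two priors.** Put $\rho=T^{-1/5-\eta}$. For a small constant $\lambda>0$, define the tents

$$\chi_j(t)=\lambda\,(\rho-|t-j\rho|)_+,\qquad j=0,\dots,\lceil1/\rho\rceil .$$

On $[0,1]$ we have $\lambda^2\rho^2/2\le\sum_j\chi_j^2\le\lambda^2\rho^2$. Two tents of the same parity are never positive at the same time.

Under the prior labelled $\pm$, draw the pairs $\xi_j=(U_j,Z_j)$ independently from $\mu_\pm$. Take $\sqrt{U_j}$ in $[0,1]\cup i[0,1]$, and set

$$\omega_1=\sum_{j\text{ odd}}\sqrt{U_j}\,\chi_j,\qquad\omega_2=\sum_{j\text{ even}}\sqrt{U_j}\,\chi_j,\qquad W=\sum_j(Z_j-|U_j|)\chi_j^2 .$$

Hold $z$ constant, with $z^{a+b}=g\lambda^2\rho^2/4$, and put $\Delta=z^a$. Then

$$2z^{a+b}\le\pm W(t)\le2\lambda^2\rho^2,\qquad\Delta\asymp\rho^{2/r},\qquad\rho=o(\Delta).$$

Finally, let $\zeta=x+iy$ be the square root of $\Delta^2/4+iW$ with $y>0$.

**Admissibility and separation.** For large $T$, we have $\Delta/2\le|x|\le|\zeta|\le\Delta$. Since $2xy=W$, the sign of $x$ is the label of the prior at all times, and

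$$y=\frac{|W|}{2|x|}\ge z^b.$$

Thus $x_0=x+z^a$ and $y_0=y-z^b$ lie in $[0,1]$. Each $\omega_j$ lies in its square and has speed at most $\lambda$. The speed of $\zeta$ is $|W'|/(2|\zeta|)\lesssim\rho/\Delta=o(1)$.

For small $\lambda$, the image of this path under $\iota$ is therefore $L$-Lipschitz. The coordinate $x_0$ is at least $3\Delta/2$ under one prior and at most $\Delta/2$ under the other.

**Indistinguishability.** Under both priors,

$$H_{a,b}=\Big(z,\ \sum_{j\text{ odd}}U_j\chi_j^2,\ \sum_{j\text{ even}}U_j\chi_j^2,\ \frac{\Delta^2}4+i\sum_jZ_j\chi_j^2\Big).$$

By property 1 of Lemma 4, the signal law in each round is the same affine function of $(\xi_j)_j$ under both priors. This function varies by $O(\rho^2)$ as all the $\xi_j$ range over $[-1,1]^2$. It therefore defines a probability vector, bounded away from zero, for every such choice, including choices that come from no path.

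We may thus change the law of the $\xi_j$ from $\mu_+$ to $\mu_-$ one index at a time. Fix $j$ and condition on all the other pairs. Let $P_\xi$ be the joint law of the signals when $\xi_j=\xi$. Then

$$\frac{dP_\xi}{dP_0}=\prod_s\big(1+h_s(\xi,O_s)\big).$$

The product runs over the $n\lesssim\rho T$ rounds in the support of $\chi_j$. Each $h_s$ is linear in $\xi$, has mean zero under $P_0$, and is bounded by $C\rho^2$.

Expand the product over subsets of rounds, and integrate against $\mu_+-\mu_-$. Subsets of size at most $K$ contribute zero, by Lemma 7. The contributions of distinct subsets are orthogonal in $L^2(P_0)$, because the signals are independent under $P_0$. Hence

$$\Big\|\int\frac{dP_\xi}{dP_0}\,d(\mu_+-\mu_-)\Big\|_{L^2(P_0)}^2\le4\sum_{k>K}\binom nk(C\rho^2)^{2k}\lesssim(T\rho^5)^{K+1}=T^{-5\eta(K+1)} .$$

This bound is uniform in the other pairs. Each replacement therefore changes the law of the data by $o(1/T)$ in total variation. There are $O(1/\rho)=O(T)$ replacements, so $\mathrm{TV}(P_+,P_-)\to0$. It follows that $R_T\gtrsim\Delta\asymp\rho^{2/r}$. □

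The two priors are separated at every time, and the comparison uses all $T$ signals. The bound therefore also holds for estimating the profile at any earlier round with full hindsight.

## 6 Extensions and Remarks

**Three players are necessary.** Let $\Sigma$ contain all profiles. If one player made two nontrivial decisions along a play, assigning probability zero to the first action would make the second information set unreachable, by perfect recall. This would violate identifiability. So $\deg Q$ is at most the number of players. One player gives only $(2,3)$, and two players give $\beta\ge\alpha+1$ by Proposition 1. The full region (2) needs three.

**The best guarantee based on $\alpha$ alone.** The proof of Lemma 3 uses one interval. For $\alpha\ge4$, take the signal frequencies of Lemma 2 on the final interval of length $N^{-1/5}$, and choose the profile with the nearest signal law. The same calculation gives error $O(N^{-4/(5\alpha)})$. By Theorem 1(b), no estimator guarantees a better exponent for all games with that $\alpha$. One window of about $T^{4/5}$ rounds thus serves every singular game.

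**Related work on drift and singular models.** The closest result is Mannen's [9], from which we take the drift and conditional visitation assumptions. It treats an affine signal law, corresponding to $(2,3)$. Mazzetto and Upfal [10] prove that balancing a window is minimax optimal for drifting discrete distributions and smooth densities. Khodadadian [7] proves optimality of a tuned constant stepsize in scalar Gaussian models of drifting affine fixed points. In these problems a single bias–variance balance gives the minimax rate. Slow static rates in identifiable singular models are familiar from finite mixtures [6]. Two-point bounds are known to be tight for affine functionals over convex classes [5, 12], but our family of signal laws is not convex. We know of no earlier classification of the possible pairs of static and tracking exponents.

**Borrowed ideas.** Moment-matched priors on many small bumps come from the work of Lepski, Nemirovski and Spokoiny on nonsmooth functionals [8]. Their target is an integral, whereas Proposition 2 must keep a pointwise separation at all times, which is why it uses two interleaved families of bumps. That polynomials cannot always separate disjoint semialgebraic sets is classical [11], and Lemma 7 uses the parity obstruction of that theory [2]. Fitting a path to statistics on all intervals is the multiresolution method; see [4]. Encoding polynomial relations with three players follows the spirit of Datta's universality theorem for Nash equilibria [3]. Lemma 4 must in addition preserve identifiability and order away from the encoded set.

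**What remains open.** Theorem 1(a) bounds the risk of every game, but we have not shown that every game has a tracking exponent, or that such an exponent must be rational. We have not determined the factors $T^{o(1)}$ or the exact region for two players. Signals of vanishing probability are not covered, since (1) can then fail. We make no claim about the cost of computing the path-fitting estimator.

## 7 Significance for Monitoring

A system that sees only the joint outcome of several agents' choices is often evaluated with those agents held fixed. Theorem 1 says exactly how much the resulting exponent implies about performance under drift.

### 7.1 A Worked Illustration

| Static exponent $\alpha$ | Classical prediction | Rational tracking exponents that occur |
|---|---|---|
| 2 | 3 | 3 only |
| 4 | 5 | 5 only |
| 6 | 7 | $[7,\ 7.5]$ |
| 6.5 | 7.5 | $[7,\ 8.125]$ |
| 8 | 9 | $(8,\ 10]$ |
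| 20 | 21 | $(20,\ 25]$ |

Tracking can be harder than predicted exactly when $\alpha>4$, and easier than predicted exactly when $\alpha>6$.

### 7.2 Design Implications

First, drift can reverse a static ranking. Both $(8,10)$ and $(9,9.5)$ occur. The first game is polynomially easier to estimate and polynomially harder to track.

Second, discarding observations once the profile may have moved by the target error can be suboptimal. Constant paths show that accuracy $\varepsilon$ requires using at least a constant times $\varepsilon^{-\alpha}$ rounds. When $\beta<\alpha+1$ and $T=\varepsilon^{-\beta+o(1)}$, the profile can move by $\varepsilon^{\beta-\alpha+o(1)}\gg\varepsilon$ during that many rounds. An optimal tracker must still use them.

### 7.3 A Cautionary Note

These are worst-case asymptotic statements, and the games realizing the region were built for that purpose. If $DQ$ is injective throughout $\Sigma$, Lemma 1 gives $\alpha=2$ and the classical rate applies. Identifiability alone does not ensure this.

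## AI-Assistance Disclosure

This paper was written by Claude (Anthropic). Its proofs have not been independently refereed or machine-checked.
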